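# Split to Share: A Tight (1 − 1/e − ε)-Approximation for Joint Service Placement and Request Scheduling with Homogeneous Services

Claude

*Autonomous unpublished manuscript*

***Abstract*—In mobile edge computing, one stored replica of a service can be shared by many requests, but each request needs its own computation and bandwidth. He et al. formulated the problem of placing services and scheduling requests so as to serve the most users. For homogeneous systems they gave a 1/2-approximation, provided that every edge cloud stores one service or has unlimited computation. We remove this condition and raise the ratio. For homogeneous services, arbitrary capacities, and every fixed ε > 0, we give a deterministic polynomial-time (1 − 1/e − ε)-approximation that violates no capacity. The constant 1 − 1/e is optimal unless P = NP. The same ratio holds under arbitrary computation demands, if service sizes differ by a bounded factor and communication demands are equal within each cell. With unequal communication demands the problem is strictly harder: a ratio of 0.5883 is NP-hard to achieve. For the unrestricted heterogeneous problem, we give a randomized 0.234-approximation.**

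***Index Terms*—mobile edge computing; service placement; request scheduling; submodular maximization; hardness of approximation.**

## I. Introduction

Applications such as video analytics run best on small clouds close to their users. These edge clouds have few resources, so an operator pools them and must decide which services each one stores and which requests it processes. The resources involved behave differently. Storage is spent once per replica, computation is spent once per request at the processing cloud, and bandwidth is spent once per request in the user's own cell.

He, Khamfroush, Wang, La Porta, and Stein [1] captured this in the *Service Placement and Request Scheduling (SPRS)* problem. Suppose that each cloud stores $R$ services, processes $W$ requests, and admits $K$ requests. Their main guarantee is that greedy placement with optimal scheduling is a $1/2$-approximation if $R=1$ or $W$ is at least the number of users. They also showed that the submodularity behind this guarantee fails already for $R=2$ and $W=1$. This left open the case in which several services on one cloud compete for its processor. We determine the best possible approximation ratio in that case.

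### A. Related Work

Under the condition of [1], placement is submodular maximization over a matroid. The algorithms of Călinescu et al. [2] and of Buchbinder and Feldman [3] therefore improve $1/2$ to $1-1/e$ (randomized) and $1-1/e-\varepsilon$ (deterministic), under the same condition.

Later work treats related models. Farhadi et al. [4] added a reconfiguration budget, and their constant factor is also conditional. Poularakis et al. [5] gave a rounding algorithm that may exceed the capacities, and a greedy bound that decays with the total storage. Pasteris et al. [6] obtained $(1-1/e)/4$ for heterogeneous services in a model without per-request capacity constraints. We know of no earlier constant-factor guarantee for unrestricted SPRS under hard capacities.

Another line of work treats the entire contents of a bin as one decision [2], [7]. In SPRS, finding the best contents for even one cloud contains maximum coverage. Approximating this inner problem compounds two losses and gives only $1-e^{-(1-1/e)}\approx0.469$. We avoid the inner loss by cutting each cloud into small virtual clouds, whose possible contents can be listed. The cut is made without knowing the optimum.

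Several tools are borrowed. The cut is analyzed with the sliding window of Shachnai and Tamir [8], which was developed for placing data on disks (see also [9], [10]). Our local search is that of [3], which builds on Filmus and Ward [11]. Heterogeneous requests are rounded by the method of Shmoys and Tardos [12]. The hardness proofs follow Feige's multi-prover approach [13], as used for other coverage objectives in [14].

### B. Summary of Contributions

1) For homogeneous services and arbitrary, possibly unequal, capacities, we give a deterministic $(1-1/e-\varepsilon)$-approximation, in polynomial time for fixed $\varepsilon$ (Theorem IV.5). A standard argument shows that no constant above $1-1/e$ is possible unless P = NP (Theorem III.3).

2) We obtain the same ratio for arbitrary computation demands, if service sizes differ by a bounded factor and communication demands are equal within each cell (Theorem V.4).

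3) We show that the assumption on communication demands cannot be dropped. Without it, a ratio of $0.5883$ is NP-hard to achieve (Theorem V.1).

4) For the unrestricted heterogeneous problem, for which [1] gave heuristics, we give a randomized $0.234$-approximation (Theorem V.5).

**Roadmap.** Section II states the problem and Section III bounds its approximability. Section IV proves the main theorem. Section V treats heterogeneous services, and Section VI lists what remains open.

## II. Problem Formulation

### A. System Model

We use the model of [1], with edge clouds $N$, services $L$, and users $U$. User $u$ requests service $l_u$ and lies in the cell of cloud $n_u$. The users in the cell of $n$ form the set $U_n$. Cloud $n$ may process user $u$ only if the input bit $a_{un}$ equals 1.

Cloud $n$ has storage, computation, and communication capacities $R_n$, $W_n$, and $K_n$. A replica of service $l$ has size $r_l>0$. A request for $l$ uses $\omega_l>0$ units of computation where it is processed, and $\kappa_l>0$ units of communication in its own cell. All data are rational.

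### B. Optimization Formulation

Let $x_{ln}\in\{0,1\}$ indicate that $n$ stores $l$, and let $y_{un}\in\{0,1\}$ indicate that $n$ processes $u$. We maximize $\sum_{u,n}y_{un}$ subject to

$$\sum_{n}y_{un}\le1\qquad\forall u,\tag{1a}$$
$$\sum_{u\in U_n}\kappa_{l_u}\sum_{n'}y_{un'}\le K_n\qquad\forall n,\tag{1b}$$
$$\sum_u\omega_{l_u}y_{un}\le W_n,\qquad\sum_l r_lx_{ln}\le R_n\qquad\forall n,\tag{1c}$$
$$y_{un}\le a_{un}x_{l_un}\qquad\forall u,n.\tag{1d}$$

This is *Generalized SPRS*. By *SPRS* we mean the case of homogeneous services, where $r_l=\omega_l=\kappa_l=1$ and the capacities are integers. The homogeneous case of [1] further requires all clouds to have the same capacities.

Write OPT for the optimal value and $I$ for the input size. We delete every user who cannot be served even alone, and assume that some user remains. Thus $\mathrm{OPT}\ge1$ and $\kappa_{l_u}\le K_{n_u}$. We may also assume $R_n\le\sum_l r_l$ and $W_n\le\sum_u\omega_{l_u}$. Throughout, $0<\varepsilon<1$.

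## III. Complexity Analysis

We give one reduction that serves both this section and Section V. It starts from the hardness of Label Cover.

**Theorem III.1** ([15], [16]; see [13] for regularity)**.** For every $\delta>0$ there are an integer $d$ and finite sets $\Sigma,\Gamma$ for which the following is NP-hard. The input is a bipartite graph $(A,B,E)$ in which all vertices of $B$ have degree $d$, with a map $\pi_{vw}:\Sigma\to\Gamma$ on each edge $vw$. A labeling of $A$ by $\Sigma$ and of $B$ by $\Gamma$ satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. The task is to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\delta$ fraction.

Fix demands $\kappa_1,\dots,\kappa_h$ and a capacity $K$. For $X\subseteq[h]$, let $f(X)$ be the largest size of a subset of $X$ with total demand at most $K$. Fix a finite list $\mathcal T$ of nonempty subsets of $[h]$, repetitions allowed, each with total demand at most $K$. Let $T$ be uniform in $\mathcal T$, and let $X$ contain each $i$ *independently* with probability $\Pr[i\in T]$.

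**Lemma III.2.** For every $\varepsilon>0$, it is NP-hard to approximate (1) within $\mathbb E f(X)/\mathbb E|T|+\varepsilon$. This holds even if $r_l=\omega_l=1$, $\kappa_l\in\{\kappa_1,\dots,\kappa_h\}$, $R_n=1$, $W_n=|U|$, and $K_n=K$ for all $l$ and $n$.

*Proof.* Take an instance from Theorem III.1. For each $i\in[h]$ and $v\in A$, create a cloud $(i,v)$ with an empty cell. For each $\sigma\in\Sigma$, create a service $(i,v,\sigma)$ with communication demand $\kappa_i$.

Create one more cloud for each tuple $(w,v_1,\dots,v_h,\xi)$, where $w\in B$, the $v_i$ are neighbors of $w$ (not necessarily distinct), and $\xi:\Gamma\to\mathcal T$. Call its cell a *test cell*. For each pair $(i,\sigma)$ with $i\in\xi(\pi_{v_iw}(\sigma))$, this cell contains one user. The user requests $(i,v_i,\sigma)$ and may be processed only by cloud $(i,v_i)$. The construction has polynomial size.

Suppose that a labeling $\sigma$ satisfies all edges. Store $(i,v,\sigma(v))$ at $(i,v)$. Each test cell can then serve one user for every $i\in\xi(\sigma(w))$. The average per test cell is $\mathbb E|T|$.

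Suppose instead that no labeling satisfies more than a $\delta$ fraction. In any placement, we may assume that $(i,v)$ stores some service $(i,v,\sigma_i(v))$. Choose a test cell uniformly, and let $g_i=\pi_{v_iw}(\sigma_i(v_i))$. The users of this cell who can be processed correspond one-to-one to the indices in $Y=\{i:i\in\xi(g_i)\}$. Hence at most $f(Y)\le h$ of them are served.

For $i\ne j$, label $A$ by $\sigma_i$, and label each $w$ by projecting the $\sigma_j$-label of a random neighbor. The expected fraction of satisfied edges is $\Pr[g_i=g_j]$, which is therefore at most $\delta$. So the $g_i$ are distinct with probability at least $1-h^2\delta$. When they are, the sets $\xi(g_i)$ are independent and $Y$ is distributed as $X$. The average per test cell is thus at most $\mathbb Ef(X)+h^3\delta$. Taking $\delta<\varepsilon/h^3$ finishes the proof. □

**Theorem III.3.** For every $\varepsilon>0$, it is NP-hard to approximate SPRS within $1-1/e+\varepsilon$, even when all clouds have the same capacities.

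*Proof.* Take $K=1$ and all $\kappa_i=1$, and let $\mathcal T$ list the singletons. The ratio in Lemma III.2 is $1-(1-1/h)^h$, which tends to $1-1/e$. □

## IV. Efficient Algorithms

We first give each replica a private quota of requests, which restores submodularity. We then split the clouds so that the choices of services and quotas can be listed. Finally, we choose among them by local search. Lemmas IV.1 and IV.4 hold for Generalized SPRS and are reused in Section V.

### A. Request Scheduling under Quotas

For $z\in\mathbb R_{\ge0}^{L\times N}$, let $\varphi(z)$ be the maximum of $\sum_{u,n}y_{un}$ over real $y\ge0$ that satisfy (1a) and (1b), vanish where $a_{un}=0$, and obey the quotas

$$\sum_{u:\,l_u=l}y_{un}\le z_{ln}\qquad\forall l,n.\tag{2}$$

This is a linear program, so $\varphi$ can be evaluated in polynomial time. Write $\|z\|$ for the sum of the entries of $z$, and $\varphi(b\mid z)=\varphi(z+b)-\varphi(z)$. The function $\varphi$ is nondecreasing, and $0\le\varphi(z)\le\min(\|z\|,|U|)$.

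Call $z$ *tight* if $\varphi(z)=\|z\|$. We use three observations.

- Every $z$ dominates a tight vector of the same value, namely the left-hand side of (2) at an optimal $y$.
- Every nonnegative vector below a tight vector is tight, as one sees by scaling down the corresponding $y_{un}$.
- Fix an optimal solution of (1), and let $z^*_{ln}$ count its requests for $l$ processed at $n$. Then $z^*$ is tight and $\|z^*\|=\mathrm{OPT}$.

The next property is classical for ordinary flows [17]. We prove it by a lattice argument in the style of Topkis [18], which also covers unequal $\kappa_l$.

**Lemma IV.1.** If $0\le z\le z'$ and $b\ge0$, then $\varphi(b\mid z')\le\varphi(b\mid z)$.

*Proof.* Let $g_n$ and $c_{ln}$ be the dual variables of (1b) and (2). Write the dual variable of (1a) as $s_u-\kappa_{l_u}g_{n_u}$. By duality, $\varphi(z)$ is the minimum of $\Lambda(s,g)+z\cdot c$ subject to

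$$g,c\ge0,\qquad s_u\ge\kappa_{l_u}g_{n_u},\qquad s_u+c_{l_un}\ge1\ \text{ whenever }a_{un}=1,$$

where $\Lambda$ is linear and does not depend on $z$.

Let $(s,g,c)$ be optimal for $z+b$, and $(s',g',c')$ optimal for $z'$. Write $\vee$ and $\wedge$ for the entrywise maximum and minimum. Both $(s\vee s',g\vee g',c\wedge c')$ and $(s\wedge s',g\wedge g',c\vee c')$ are feasible. Using the first for $z'+b$ and the second for $z$ gives

$$\begin{aligned}\varphi(z'+b)+\varphi(z)&\le\Lambda(s,g)+\Lambda(s',g')+z\cdot(c+c')+(b+z'-z)\cdot(c\wedge c')\\&\le\Lambda(s,g)+(z+b)\cdot c+\Lambda(s',g')+z'\cdot c'\\&=\varphi(z+b)+\varphi(z').\qquad\square\end{aligned}$$

Adding nonnegative vectors $b_1,\dots,b_m$ one at a time and applying the lemma yields

$$\sum_i\varphi\Big(b_i\,\Big|\,z+\sum_{j\ne i}b_j\Big)\le\varphi\Big(\sum_ib_i\,\Big|\,z\Big)\le\sum_i\varphi(b_i\mid z).\tag{3}$$

### B. Splitting Edge Clouds

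A *plan at $n$* is a nonnegative vector supported on $L\times\{n\}$. We write $z_n$ for the plan at $n$ obtained by restricting $z$. In this subsection, services are homogeneous.

*Construction:* Fix an integer $k\ge1$, and ignore clouds with $R_n=0$. If $R_n<2k$, cloud $n$ becomes one *virtual cloud* $v$ of size $k_v=R_n$. Otherwise it becomes $\lfloor R_n/k\rfloor$ virtual clouds, with integer sizes $k_v\in[k,2k)$ that sum to $R_n$.

The *menu* $\mathcal M_v$ of $v$ consists of the plans $b$ at $n$ that have at most $k_v$ nonzero entries, all multiples of $1/R_n$, and satisfy $\|b\|\le k_vW_n/R_n$. Since $R_n\le|L|$ and $W_n\le|U|$, the set $V$ of virtual clouds satisfies

$$|V|\le|N||L|,\qquad|\mathcal M_v|\le\big(|L|(2k|U|+1)\big)^{2k}.\tag{4}$$

The optimum may divide $W_n$ very unevenly among its replicas. The sliding window argument of [8], [9] shows that the proportional division above still loses little.

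**Lemma IV.2.** For each cloud $n$, the plan $z^*_n$ is a sum of plans $b_v$, one per virtual cloud of $n$, with the following properties. Each $b_v$ has at most $k_v+1$ nonzero entries, all multiples of $1/R_n$, and $\|b_v\|\le k_vW_n/R_n$.

*Proof.* Let $\lambda=W_n/R_n$. List $R_n$ entries of $z_n^*$, including all nonzero ones, and increase one of them so that the sum is $W_n$. The added amount is removed from the pieces at the end.

We handle the virtual clouds in turn. We maintain a list of $R'$ nonnegative multiples of $1/R_n$ with sum $R'\lambda$, where $R'$ is the total size of the remaining virtual clouds. The last virtual cloud takes the whole list.

For any earlier $v$, we have $k_v<R'$. Sort the list as $w_1\le\dots\le w_{R'}$, and let $S_j=w_j+\dots+w_{j+k_v-1}$. Then $S_1\le k_v\lambda\le S_{R'-k_v+1}$. So some $j\le R'-k_v$ satisfies

$$S_j\le k_v\lambda\le S_{j+1}\le S_j+w_{j+k_v}.$$

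Give $v$ the entries $w_j,\dots,w_{j+k_v-1}$ in full, together with the amount $k_v\lambda-S_j$ from $w_{j+k_v}$. There remain $R'-k_v$ nonnegative multiples of $1/R_n$, with sum $(R'-k_v)\lambda$. □

**Corollary IV.3.** There are plans $o_v\in\mathcal M_v$ with $\varphi(\sum_vo_v)\ge\frac{k}{k+1}\mathrm{OPT}$.

*Proof.* If $R_n<2k$, take $o_v=z_n^*$. Otherwise take $b_v$ from Lemma IV.2, and delete its smallest nonzero entry if it has $k_v+1$ of them. At least a fraction $k/(k+1)$ of $\|b_v\|$ remains. The resulting sum lies below $z^*$, so it is tight. □

### C. Approximation Algorithm for Service Placement

It remains to choose one plan from each menu. For explicit menus, the algorithm of [3] applies directly. Section V also needs menus that can only be searched approximately, so we repeat the analysis of [3] with a parameter $\beta\in(0,1]$. The resulting form $1-e^{-\beta}$ is familiar from greedy coverage [19].

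*Algorithm:* Fix an integer $q\ge1$ and a step $\delta>0$, and let $\gamma=1+\beta/q$. A state gives each $v\in V$ a plan $b_v\in\mathcal M_v$ and a color in $[q]$. For $J\subseteq[q]$, let $z^J$ be the sum of the plans whose colors lie in $J$. Writing $\mathbb E_j$ for the average over all $J$ of size $j$, define

$$F_j=\mathbb E_j\,\varphi(z^J),\qquad\Psi=\sum_{j=1}^q\frac{\gamma^{j-1}}{j}F_j.$$

Let $z^J_{-v}$ be $z^J$ with the plan of $v$ omitted. Once that plan has been removed, giving $v$ plan $b$ and color $i$ raises $\Psi$ by

$$G_{v,i}(b)=\sum_{j=1}^q\frac{\gamma^{j-1}}{j}\,\mathbb E_j\big[\mathbf 1_{i\in J}\,\varphi(b\mid z^J_{-v})\big].\tag{5}$$

A *$\beta$-oracle* returns a plan in $\mathcal M_v$ whose $G_{v,i}$-value is at least $\beta$ times the maximum over $\mathcal M_v$.

**Algorithm 1: Local Search over Menus**

1. Give every $v$ the zero plan and color 1.
2. For each $v\in V$ and $i\in[q]$, obtain a plan $b$ from the oracle. Give $v$ plan $b$ and color $i$ if this raises $\Psi$ by at least $\delta$.
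3. Repeat Step 2 until a full pass changes nothing. Return $z=\sum_vb_v$.

*Complexity:* Since $0\le\Psi\le eq|U|$, there are at most $eq|U|/\delta$ changes. Evaluating $\Psi$ takes at most $2^q$ evaluations of $\varphi$.

**Lemma IV.4.** Suppose that every menu contains the zero plan. For any plans $o_v\in\mathcal M_v$ with sum $o$, the output of Algorithm 1 satisfies

$$\varphi(z)\ge\Big(1-e^{-\beta}-\frac1{2q}\Big)\varphi(o)-|V|\delta.$$

*Proof.* In the final state, let $D_v$ be the decrease in $\Psi$ caused by removing $b_v$. The stopping rule gives

$$D_v+\delta\ge\beta\,G_{v,i}(o_v)\qquad\forall v,i.\tag{6}$$

For $i\in J$, the first inequality in (3) gives

$$\sum_{v\text{ of color }i}\varphi(b_v\mid z^J_{-v})\le\varphi(z^J)-\varphi(z^{J\setminus\{i\}}).$$

Summed over $i\in J$ and averaged over $|J|=j$, the right-hand side becomes $j(F_j-F_{j-1})$. Hence

$$\sum_vD_v\le\sum_{j=1}^q\gamma^{j-1}(F_j-F_{j-1}).\tag{7}$$

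Lemma IV.1, the second inequality in (3), and monotonicity give

$$\sum_v\varphi(o_v\mid z^J_{-v})\ge\sum_v\varphi(o_v\mid z^J)\ge\varphi(o)-\varphi(z^J).$$

The average of $\mathbf 1_{i\in J}$ over $i$ is $|J|/q$. So by (5),

$$\frac1q\sum_i\sum_vG_{v,i}(o_v)\ge\frac1q\sum_{j=1}^q\gamma^{j-1}\big(\varphi(o)-F_j\big).\tag{8}$$

Sum (6) over $v$, average over $i$, and insert (7) and (8). Since $\beta/q=\gamma-1$, we obtain

$$\sum_{j=1}^q\big(\gamma^jF_j-\gamma^{j-1}F_{j-1}\big)+|V|\delta\ge(\gamma^q-1)\varphi(o).$$

The sum telescopes to $\gamma^qF_q=\gamma^q\varphi(z)$. Finally, $\gamma^{-q}\le e^{-\beta+\beta^2/(2q)}\le e^{-\beta}+1/(2q)$. □

*Approximation guarantee:* We can now prove the main result.

**Theorem IV.5.** For SPRS with arbitrary capacities $R_n,W_n,K_n$ and arbitrary $a_{un}$, a feasible solution serving at least $(1-1/e-\varepsilon)\mathrm{OPT}$ users can be computed deterministically in time $I^{O(1/\varepsilon)}$.

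*Proof.* Let $k=q=\lceil2/\varepsilon\rceil$ and $\delta=\varepsilon/(4|V|)$. Run Algorithm 1 on the menus of Section IV-B, searching them exhaustively, so that $\beta=1$. The time bound follows from (4) and the bound on the number of changes. By Corollary IV.3, Lemma IV.4, and $\mathrm{OPT}\ge1$,

$$\varphi(z)\ge\Big(1-\frac1e-\frac\varepsilon4\Big)\Big(1-\frac\varepsilon2\Big)\mathrm{OPT}-\frac\varepsilon4\ge\Big(1-\frac1e-\varepsilon\Big)\mathrm{OPT}.$$

Store $l$ at $n$ exactly when $z_{ln}>0$. The sizes of the virtual clouds of $n$ sum to $R_n$, so $n$ stores at most $R_n$ services and $\|z_n\|\le W_n$. An optimal $y$ for $\varphi(z)$ is therefore a feasible fractional schedule for this placement.

As in [1], schedules for a fixed placement are flows. The source feeds each cell $n$ with capacity $K_n$, and each cell feeds each of its users with capacity 1. Each user is joined to the permitted clouds that store its service, and each cloud $n$ feeds the sink with capacity $W_n$. The capacities are integers, so an integral maximum flow serves at least $\varphi(z)$ users. □

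## V. Extension to Heterogeneous Case

### A. Generalized Optimization

We now allow arbitrary $r_l$, $\omega_l$, and $\kappa_l$. A plan $b$ at $n$ has *storage* $\sum_{l:b_{ln}>0}r_l$ and *load* $\sum_l\omega_lb_{ln}$. It is *feasible* if these are at most $R_n$ and $W_n$, respectively.

Communication demands enter our guarantees through one factor $\mu$.

- If the users within each cell have equal communication demands, let $\mu=1$. In this case we round the capacity of each nonempty cell down to a multiple of its demand, which does not change (1).
- Otherwise, let $\mu=t/(t+1)$, where $t=\min_u\lfloor K_{n_u}/\kappa_{l_u}\rfloor\ge1$.

Thus $\mu\ge1/2$ always, and $\mu$ is close to 1 when every request is small relative to its cell.

### B. Complexity Analysis

Unequal communication demands alone push the best possible ratio below $1-1/e\approx0.632$.

**Theorem V.1.** It is NP-hard to approximate Generalized SPRS within $0.5883$, even if $r_l=\omega_l=1$ and all clouds have the same capacities. If in addition $\kappa_l\in\{1,2\}$ and $K_n=2$, it is NP-hard to approximate within $0.619$.

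*Proof.* Apply Lemma III.2 with $K$ light indices of demand 1 and $m$ heavy indices of demand $K$. With a rational probability $\alpha$, let $T$ consist of all light indices. Otherwise let $T$ be one uniformly random heavy index.

The value $f(X)$ is the number of light indices in $X$, plus one if $X$ has a heavy index and no light one. As $m\to\infty$,

$$\frac{\mathbb Ef(X)}{\mathbb E|T|}\to\frac{K\alpha+(1-\alpha)^K(1-e^{\alpha-1})}{K\alpha+1-\alpha}.$$

For $K=2$ and $\alpha=1/10$, this is less than $0.6189$. For $\alpha=3/(7K)$ and $K\to\infty$, it tends to

$$\tfrac{7}{10}\big(\tfrac37+e^{-3/7}(1-e^{-1})\big)=0.58825\ldots$$

Sufficiently large constants $m$ and $K$ give the claims. □

### C. Generalized Algorithms

*1) Rounding the schedule:* Optimal scheduling is now NP-hard [1], so we round the fractional schedule using the slots of [12].

**Lemma V.2.** Let $H\subseteq N$. Suppose that every plan $z_n$ is feasible, and that $z_n$ is integral for $n\notin H$. Then a feasible solution of (1) serving at least $\mu(\varphi(z)-|H|)$ users can be computed in polynomial time.

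*Proof.* Store $l$ at $n$ when $z_{ln}>0$, and let $y$ be optimal for $\varphi(z)$.

Given users with masses $m_u$ and sizes $s_u$, lay the masses along a line in nonincreasing order of size. Cut the line at the integers into *slots*. A user with positive mass in a slot is no larger than the average size in the preceding slot. Hence choosing at most one user from each slot other than the first gives total size at most $\sum_um_us_u$.

Form slots for every cell, with masses $\sum_ny_{un}$ and sizes $\kappa_{l_u}$. Also form slots for every cloud $n\in H$, with masses $y_{un}$ and sizes $\omega_{l_u}$. Build the following network.

- The source feeds each cell slot with capacity 1. Each cell slot feeds the users with positive mass in it, and each user has capacity 1.
- For $n\in H$, a user is joined to the slots of $n$ in which it has positive mass. Each such slot feeds the sink with capacity 1.
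- For $n\notin H$, a user $u$ with $y_{un}>0$ is joined to a node $(l_u,n)$, which feeds the sink with capacity $z_{l_un}$.

The capacities are integers, and $y$ defines a flow of value $\varphi(z)$. Take an integral maximum flow. For each $n\in H$, drop the user routed through its first slot, if any. At least $\varphi(z)-|H|$ users remain, and all constraints except possibly (1b) hold.

If $\mu=1$, a cell with common demand $\kappa$ has at most $K_n/\kappa$ slots, so (1b) holds too. Otherwise, consider a cell with $j$ remaining users. If $j\le t$, they fit. If $j>t$, drop the user in the cell's first slot, if any. The others fit, and there are at least $j-1\ge\mu j$ of them. □

*2) Service sizes within a bounded factor:* We first adapt the splitting to unequal sizes.

**Lemma V.3.** Suppose that $r_l\le\Delta$ for all $l$, and let $\sigma\ge2\Delta$. A plan with storage at most $m\sigma$ and load at most $m\lambda$ is a sum of $m$ plans, each with storage at most $\sigma+4\Delta$ and load at most $(1+2\Delta/\sigma)\lambda$.

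*Proof.* We use induction on $m$, the case $m=1$ being trivial. For $m\ge2$, take a circle of length $m\sigma$. Give the services of the plan disjoint arcs of lengths $r_l$, and spread each quota uniformly over its arc.

Let $Z\le m\lambda$ be the total load. The load in a window of length $\sigma+2\Delta\le m\sigma$ varies continuously with the window's position. So in some position it equals its mean, $Z(\sigma+2\Delta)/(m\sigma)$. Take the contents of that window as the first plan. Its load is at most $(1+2\Delta/\sigma)\lambda$, and the remaining load is at most $Z(1-1/m)\le(m-1)\lambda$.

At most two services cross the ends of the window. Hence the first plan has storage at most $\sigma+4\Delta$. The remainder has storage at most $m\sigma-(\sigma+2\Delta)+2\Delta=(m-1)\sigma$, and induction applies to it. □

Splitting makes quotas fractional, and Lemma V.2 then loses up to one user per split cloud. We therefore split a cloud only after checking that it can serve many additional users.

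**Theorem V.4.** Suppose that $\max_lr_l\le\Delta\min_lr_l$ for an integer $\Delta$. Then Generalized SPRS has a deterministic $\mu(1-1/e-\varepsilon)$-approximation with running time $I^{O(\Delta/\varepsilon^4)}$.

*Proof.* Scale storage so that $r_l\in[1,\Delta]$, whence $R_n\le\Delta|L|$. Let $p=\lceil17/\varepsilon\rceil$ and $\eta=1/p$.

*Step 1: choosing the clouds to split.* Call $n$ *large* if $R_n\ge p^3\Delta$. A *probe* at a large cloud $n$ is an integral plan $b$ at $n$ with $\|b\|\le p^2$ and load at most $\eta W_n$. Its storage is at most $p^2\Delta\le\eta R_n$.

Start with $z^0=0$ and $H=\emptyset$, and visit each large cloud $n$ once. If some probe $b$ at $n$ has $\varphi(b\mid z^0)\ge p$, add $b$ to $z^0$ and add $n$ to $H$.

By Lemma IV.1, the final $z^0$ satisfies $\varphi(b\mid z^0)<p$ for every probe $b$ at a large cloud outside $H$. All plans of $z^0$ are feasible and integral, so Lemma V.2, applied with the empty set, gives $\varphi(z^0)\le2\,\mathrm{OPT}$. Since $\varphi(z^0)\ge p|H|$,

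$$|H|\le2\eta\,\mathrm{OPT}.\tag{9}$$

*Step 2: the menus.* All entries of plans are restricted to be at most $|U|$.

A cloud $n\notin H$ is one virtual cloud. Its menu consists of the feasible integral plans with at most $p^4\Delta$ nonzero entries.

A cloud $n\in H$ becomes $m_n=\lfloor R_n/(p\Delta)\rfloor$ virtual clouds. Each of their menus consists of the plans with storage at most $R_n/m_n$, load at most $W_n/m_n$, and entries that are multiples of $\eta/(\Delta|L||N|)$.

Since $p\Delta\le R_n/m_n<2p\Delta$, all menus and probes can be listed in time $I^{O(p^4\Delta)}$.

*Step 3: removing plans that are too long for the menus.* Let $Q$ be the set of clouds $n\notin H$ for which $z^*_n$ has more than $p^4\Delta$ nonzero entries. Each $n\in Q$ is large and has $\|z_n^*\|\ge p^4$.

At most $p^3$ of the requests counted by $z_n^*$ have computation demand above $W_n/p^3$. The others can be grouped into at most $\|z_n^*\|/p^2+1$ probes. By (3) and $\varphi(b\mid z^0)\le\varphi(b)\le\|b\|$,

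$$\varphi(z^*_n\mid z^0)\le p^3+p\big(\|z_n^*\|/p^2+1\big)\le3\eta\|z_n^*\|.$$

Let $z'=z^*-\sum_{n\in Q}z_n^*$. Lemma IV.1 and (3) give

$$\varphi(z^0+z')\ge\varphi(z^0+z^*)-\sum_{n\in Q}\varphi(z_n^*\mid z^0)\ge(1-3\eta)\mathrm{OPT}.$$

Choose a tight $w\le z^0+z'$ with $\|w\|=\varphi(z^0+z')$.

*Step 4: a good choice from the menus.* For $n\notin H$, choose $z'_n$. It belongs to the menu and dominates $w_n$.

For $n\in H$, the plan $w_n$ has storage at most $(1+\eta)R_n$ and load at most $(1+\eta)W_n$. Put $s=R_n/m_n$, so that $\Delta\le\eta s$. Apply Lemma V.3 with $\sigma=(1+\eta)s$ and $\lambda=(1+\eta)W_n/m_n$. It yields $m_n$ plans, each with storage at most $(1+5\eta)s$ and load at most $(1+\eta)(1+2\eta)W_n/m_n$. Modify each of them as follows.

- Delete services in increasing order of quota divided by size, until the storage is at most $s$. If anything is deleted, the remaining storage exceeds $s-\Delta\ge(1-\eta)s$. So at least a fraction $(1-\eta)/(1+5\eta)\ge1-6\eta$ of the total quota remains.
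- Divide all entries by $(1+\eta)(1+2\eta)$. This keeps at least a fraction $1-3\eta$.
- Round the entries down to the grid of Step 2. Over all clouds in $H$ there are at most $\sum_nR_n\le\Delta|L||N|$ nonzero entries, so the total loss is at most $\eta$.

The resulting plans belong to the menus. Let $o$ be the sum of all chosen plans. The vector $o\wedge w$ is tight, so

$$\varphi(o)\ge\|o\wedge w\|\ge(1-9\eta)\|w\|-\eta\ge(1-13\eta)\mathrm{OPT}.$$

*Step 5: search and rounding.* Run Algorithm 1 with $\beta=1$, $q=p$, and $\delta=\eta/|V|$. By Lemma IV.4, its output satisfies $\varphi(z)\ge(1-1/e-15\eta)\mathrm{OPT}$. Every $z_n$ is feasible, and it is integral for $n\notin H$. By Lemma V.2 and (9), we serve at least $\mu(1-1/e-17\eta)\mathrm{OPT}$ users. □

*3) Arbitrary service sizes:* Here we leave the clouds whole and search their menus approximately. We use a theorem of Kulik, Shachnai, and Tamir [20]. For fixed $d$ and $\eta>0$, a nonnegative monotone submodular set function can be maximized under $d$ knapsack constraints in randomized polynomial time, with expected ratio $1-1/e-\eta$.

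**Theorem V.5.** For every fixed $\varepsilon$, a randomized polynomial-time algorithm for Generalized SPRS always returns a feasible solution, and with probability at least $0.99$ serves at least

$$\mu\big(1-e^{-(1-1/e)}-\varepsilon\big)\mathrm{OPT}$$

users. For sufficiently small $\varepsilon$, this is at least $0.234\,\mathrm{OPT}$ on every instance.

*Proof.* Let $q=\lceil4/\varepsilon\rceil$, $\eta=1/q$, $V=N$, and $\delta=\eta/|N|$. The menu of $n$ consists of all feasible integral plans with entries at most $|U|$. It contains $z_n^*$.

To build an oracle for $G_{n,i}$, take the ground set $L\times\{1,\dots,|U|\}$. Element $(l,j)$ stands for a quota of $j$ at $(l,n)$. It has cost vector $(r_l,j\omega_l)$, and the budgets are $(R_n,W_n)$. The value of a set is $G_{n,i}$ of the sum of its quotas. By (5) and Lemma IV.1, this function is nonnegative, monotone, and submodular.

Every plan in the menu arises from a set within the budgets. Conversely, every such set gives a plan in the menu after its entries are capped at $|U|$, which does not change its value.

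One run of the algorithm of [20] achieves the ratio $\beta=1-1/e-2\eta$ with probability at least $\eta$, because the ratio never exceeds 1. Algorithm 1 makes polynomially many oracle calls, whatever the answers are. Taking the best of $O(\log I)$ runs per call therefore makes all answers $\beta$-approximate with probability at least $0.99$.

In that event, Lemma IV.4 with $o=z^*$ gives $\varphi(z)\ge(1-e^{-(1-1/e)}-4\eta)\mathrm{OPT}$. Now apply Lemma V.2 with $H=\emptyset$. The last claim follows from $\mu\ge1/2$ and $1-e^{-(1-1/e)}>0.4685$. □

## VI. Conclusion

Unless P = NP, the approximation threshold of joint service placement and request scheduling with homogeneous services is exactly $1-1/e$, with no condition on the capacities. The threshold is unchanged under arbitrary computation demands and service sizes within a bounded factor, as long as communication demands are equal within each cell.

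Two questions remain. For the unrestricted heterogeneous problem, we have only placed the threshold between $0.234$ and $0.5883$. Also, the exponents in our running times grow with $1/\varepsilon$, and we do not know whether this is necessary.
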